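# On the exact rate of latent-space recovery in wide generative models with unknown links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal $G(\theta^*)$ from $m$ nonlinear Gaussian measurements. Here $G$ is a random network of fixed depth, with latent dimension $k$ and width at least a large power of $k$. Such signals are usually recovered by searching the latent space with forward and backward passes. For a uniformly random latent direction and $m/k\to\alpha$, we give an explicit lower bound on the error of every method that makes $o(k)$ passes. The bound holds for every link, uses no hardness conjecture, and allows unlimited computation between passes. For a class of activations that includes ReLU, and for all but countably many $\alpha$, a polynomial-time method attains the bound. This method is not told the link and needs no moments of the response. For ReLU networks of depth $n$ and noiseless linear measurements, the result is a sharp threshold $\alpha_n\asymp n$, although $k+1$ measurements determine the signal. For large $n$, the order $kn$ remains necessary under any fixed polynomial number of passes. The main tool is Stein's identity, applied to the posterior law of the latent vector.

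## 1. Introduction

Let $(\mathbf x_i,y_i)$, $i\le m$, be independent samples from the single index model

$$y=f(\langle \mathbf x,\beta\rangle,\xi),\qquad \beta=G(\theta^*),\qquad \|\beta\|=1. \tag{1}$$

Here $\mathbf x\sim N(0,I_d)$, the noise $\xi$ is independent of $\mathbf x$, and $G$ is a known generator with a $k$-dimensional input. The link $f$ is any measurable real function, so $y$ may be discrete or heavy-tailed. Let $A$ be the matrix with rows $\mathbf x_i^T$.

Wei, Yang and Wang (2019) built two estimators for (1) from Stein's identities, allowing non-Gaussian $\mathbf x$ of known density. For an $n$-layer ReLU generator they stated the sample bound $\mathcal O(kn\varepsilon^{-2}\log d)$. Both estimators are global optima of nonconvex problems. The authors suggested gradient descent for the first, and left open whether a Rayleigh flow computes the second.

Like the method of Bora et al. (2017), these procedures use $A$ in only two ways. They compute $AG(\theta)$ in a forward pass and $\nabla G(\theta)^TA^Tu$ in a backward pass. This raises a question that a statistical rate does not answer. *What is the smallest error that any procedure of this kind can reach, whatever its loss, initialization or update rule?* We answer it, with the exact constant, for wide random generators and $o(k)$ passes.

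### 1.1. Related works

Statistical rates for (1) were developed further by Liu & Scarlett (2020) and Qiu et al. (2020). Inverting a generator is NP-hard in the worst case (Lei et al., 2019).

For Gaussian ReLU networks, gradient methods succeed from $k\,\mathrm{poly}(n)$ measurements, up to logarithms (Hand & Voroninski, 2019; Hand et al., 2018; Huang et al., 2021; Cocola, 2022). These results support the view that random generative priors have no gap between statistical and algorithmic sample sizes. They do not say whether the dependence on depth is necessary.

Another line of work computes the exact error of approximate message passing (Rangan, 2011; Manoel et al., 2017; Pandit et al., 2020). Aubin et al. (2020) evaluate it for random generative priors of proportional widths, where its optimality among efficient algorithms is a conjecture. Our scalar equation has the form of these state evolutions, and our algorithm belongs to the same family.

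Celentano et al. (2020) prove that message passing is optimal among first-order methods, for separable priors and a bounded number of iterations. Our lower bound treats a nonlinear generator and any $o(k)$ number of iterations. Its use of a truncated likelihood ratio follows the query lower bounds for eigenvectors of Simchowitz et al. (2018).

### 1.2. Our contributions

Throughout, the measurements are Gaussian, the depth is fixed, the width is at least a large power of $k$, and $m/k\to\alpha$.

- We prove an explicit lower bound on the error of all latent-space methods with $o(k)$ passes, for every link (Theorem 3.1).
- For a class of generators that includes ReLU networks, we attain this bound for all but countably many $\alpha$. The method makes a bounded number of passes and learns the link from the data (Theorem 3.2).
- For ReLU networks, finding the latent direction in $o(k)$ passes takes order $kn$ noiseless, $kn^2$ one-bit, or $kn^3$ noisy measurements (Theorem 4.1). For large $n$, order $kn$ is necessary even with any fixed polynomial number of passes (Theorem 4.2).

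The lower bounds restrict access to $A$, not running time. They do not cover algorithms that read all of $A$.

### 1.3. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. The unit sphere of $\mathbb R^k$ is $\mathcal S^{k-1}$. The density of $N(0,vI)$ on the subspace under discussion is $\varphi(\cdot\,;v)$. Limits are taken as $k\to\infty$. Constants $c,C$ do not depend on $k$ and may change between lines.

## 2. Model definitions

### 2.1. Wide generators and latent-space methods

**Assumption 2.1** (Wide generator). *The series $K(q)=\sum_{p\ge0}b_pq^p$ is fixed and not affine, with $b_p\ge0$, $K(1)=1$ and $K'(1)<\infty$. The measurable map $G:\mathcal S^{k-1}\to\mathcal S^{d-1}$ satisfies, for some $\eta=\eta_k>0$,*

$$|\langle G(\theta),G(\theta')\rangle-K(\langle\theta,\theta'\rangle)|\le\eta\qquad\text{for all }\theta,\theta'.$$

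The main example is a random network. Let $\sigma$ be Lipschitz and not affine, with $\mathbb E\sigma(g)^2=1$ for $g\sim N(0,1)$. Take matrices $\mathbf W_j$ with $d$ rows and independent $N(0,1)$ entries, and put

$$h_0=\theta,\qquad h_j=d^{-1/2}\sigma(\mathbf W_jh_{j-1}),\qquad G(\theta)=h_n/\|h_n\|. \tag{2}$$

Let $\kappa(q)=\mathbb E\sigma(g)\sigma(g')$ for standard normals with correlation $q$. The next statement is a uniform version of the kernel approximation of Daniely et al. (2016).

**Proposition 2.1.** *Fix $n$ and $\sigma$, and let $d\ge k^3$. With probability tending to one, (2) satisfies Assumption 2.1 with $K=\kappa^{\circ n}$ and $\eta=Cd^{-c}$.*

Any requirement $\eta\le k^{-C}$ therefore holds at polynomial width.

**Definition 2.1** (Latent-space method). *The method knows $G$ and $y_1,\dots,y_m$. In one pass it chooses $v\in\mathbb R^d$ and receives $Av$. It then chooses $u\in\mathbb R^m$ and $J\in\mathbb R^{d\times k}$ and receives $J^TA^Tu$. Each choice is an arbitrary randomized function of what it has seen. After $N$ passes it outputs $\hat\theta\in\mathcal S^{k-1}$ and $\hat\beta\in\mathbb R^d$.*

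**Remark 2.1.** One pass gives the value and gradient of any loss of the form $\mathcal L(\theta,y,AG(\theta))$. The definition therefore covers gradient descent, momentum, Langevin dynamics and restarts, for both objectives of Wei et al. (2019).

### 2.2. Link information and Stein's identity

Let $(\omega_\rho)_{0\le\rho\le1}$ be a standard Brownian motion, and let $z=\omega_1$ and $y=f(z,\xi)$. We think of $\omega_\rho$ as the part of the index that is already known. For $\rho<1$, define

$$r_\rho=\frac{z-\omega_\rho}{1-\rho},\qquad g_\rho(y,\omega_\rho)=\mathbb E[r_\rho\mid y,\omega_\rho],\qquad \Psi(\rho)=\mathbb E g_\rho^2 .$$

Thus $\Psi(\rho)$ is the Fisher information that $y$ carries about $\omega_\rho$. We call the link *informative* if $y$ and $z$ are not independent.

**Proposition 2.2.** *(i) For $\rho<\rho'<1$, the increment $r_{\rho'}-r_\rho$ is centered normal with variance $\frac1{1-\rho'}-\frac1{1-\rho}$. It is independent of $z$ and $(\omega_t)_{t\le\rho}$. The process $g_\rho(y,\omega_\rho)$ is a martingale.*

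*(ii) If $0<\rho<1$ and both $h(y,\omega)$ and $\partial_\omega h$ are bounded, then*

$$\mathbb E[h\,g_\rho]=\mathbb E[h\,\omega_\rho/\rho-\partial_\omega h]. \tag{3}$$

*(iii) $\Psi$ is continuous on $(0,1)$. For an informative link it is positive and strictly increasing there.*

The right side of (3) does not involve $z$. This is what allows the link to be unknown.

## 3. Main results on wide generators

For $0<q<1$, let

$$H(q)=\frac{q}{(1-q)\,K'(q)\,\Psi(K(q))}\in(0,\infty].$$

With the convention $\inf\emptyset=1$, define

$$q_-=\inf\{q:H(q)\ge\alpha\},\qquad q_+=\inf\{q:H(q)>\alpha\}.$$

For $\alpha<\alpha'$ we have $q_-(\alpha)\le q_+(\alpha)\le q_-(\alpha')$. Hence $q_-=q_+$ for all but countably many $\alpha$.

### 3.1. A lower bound for all latent-space methods

**Theorem 3.1.** *Fix $K$, a link and $\alpha,\varepsilon>0$. There are $C,c>0$ with the following property. Suppose Assumption 2.1 holds with $\eta\le k^{-C}$, $m/k\to\alpha$, $N=o(k)$, and $\theta^*$ is uniform on $\mathcal S^{k-1}$. For large $k$, every method with $N$ passes satisfies*

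$$\langle\hat\theta,\theta^*\rangle^2\le q_++\varepsilon,\qquad \|\hat\beta-\beta\|^2\ge1-K(q_+)-\varepsilon$$

*with probability at least $1-e^{-ck}$. The method may know the link.*

### 3.2. A matching estimator for unknown links

**Theorem 3.2.** *Suppose Assumption 2.1 holds with $\eta\le k^{-3}$, $K(0)>0$ and $K'(0)>0$. Let the link be informative, $m/k\to\alpha>0$ and $\varepsilon>0$. With suitable tuning constants, the method of Section 5.2 makes a bounded number of passes and satisfies*

$$\langle\hat\theta,\theta^*\rangle^2\ge q_--\varepsilon,\qquad \|\hat\beta-\beta\|^2\le1-K(q_-)+\varepsilon$$

*with probability tending to one, for every $\theta^*$. It uses $\mathrm{poly}(k)$ evaluations of $G$ and $\mathrm{poly}(k,d)$ further operations. It is not given the link, which affects only how large or small the tuning constants must be.*

The conditions on $K$ hold for (2) when $\mathbb E\sigma(g)\neq0$ and $\mathbb E\sigma'(g)\ne0$.

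**Remark 3.1.** In the setting of Theorem 3.2, suppose that $I=\Psi(1-)$ is finite. Then $H(q)\sim1/(I(1-K(q)))$ as $q\to1$. So the limiting squared error is asymptotic to $1/(\alpha I)$ as $\alpha\to\infty$, with no factor $n\log d$. The depth governs how large $\alpha$ must be before this rate takes effect.

## 4. Main results on ReLU generators

Here $G$ is the network (2) with $\sigma(x)=\sqrt2\max(x,0)$. We take $\theta^*$ uniform, $m/k\to\alpha$ and $d\ge k^C$, where $C$ may depend on all fixed parameters. Conclusions hold with probability tending to one. The constants in $\asymp$ are absolute.

### 4.1. Sharp thresholds

**Theorem 4.1.** *(a) Let $y=\langle\mathbf x,\beta\rangle$ and*

$$\alpha_n=\sup_{0<q<1}\frac{q\,(1-K(q))}{(1-q)K'(q)}.$$

*If $\alpha>\alpha_n$, any fixed accuracy is reached with a bounded number of passes. If $\alpha<\alpha_n$, the error of every method with $o(k)$ passes is bounded away from zero. Moreover $\alpha_n>1$ for all $n\ge1$, and $\alpha_n\asymp n$. In contrast, $k+1$ measurements determine $\beta$ almost surely.*

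*(b) For an informative link, let $\alpha_n^\circ=\sup_{q\le1/2}H(q)$. The overlap $\langle\hat\theta,\theta^*\rangle^2\ge1/2$ is attainable in $o(k)$ passes if $\alpha>\alpha_n^\circ$, and is not if $\alpha<\alpha_n^\circ$. We have*

$$\alpha_n^\circ\asymp\begin{cases}n&\text{for }y=z,\\ n^2&\text{for }y=\mathrm{sign}(z),\\ n^3&\text{for }y=z+\xi\text{ with }\xi\sim N(0,1).\end{cases}$$

### 4.2. Polynomially many passes

The mean of $G$ uses no data and has squared error $1-K(0)+o(1)$. Below order $kn$ measurements, polynomially many passes cannot do much better.

**Theorem 4.2.** *For each integer $\ell\ge1$ there are $c_\ell>0$ and $n_\ell$ with the following property. If $n\ge n_\ell$ and $\alpha\le c_\ell n$, then for every link and every method with at most $k^\ell$ passes,*

$$\langle\hat\theta,\theta^*\rangle^2<1/2,\qquad\|\hat\beta-\beta\|^2\ge(1-K(0))/2 .$$

## 5. Proofs of main results

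We use two classical facts (Vershynin, 2018), with $w$ uniform on $\mathcal S^{k-1}$.

- *Sudakov's inequality.* A set $S\subset\mathcal S^{k-1}$ has a $t$-net of size at most $\exp\big(Ckt^{-2}(\mathbb E\sup_{\theta\in S}\langle w,\theta\rangle)^2\big)$.
- *Lévy's inequality.* The $t$-neighborhood of a set of measure at least $1/2$ has measure at least $1-2e^{-ckt^2}$.

### 5.1. Proof of Theorem 3.1

We first approximate $G$ by polynomial features. We then solve a problem with additive noise, and finally reduce (1) to that problem.

For a degree $p_0$, put

$$X(\theta)=\big(\sqrt{b_p}\,\theta^{\otimes p}\big)_{p\le p_0}\in\mathcal H:=\bigoplus_{p\le p_0}(\mathbb R^k)^{\otimes p}.$$

**Lemma 5.1.** *Given $\delta>0$, let $p_0$ be large enough and let $\eta\le k^{-p_0-1}$. For large $k$ there is a linear map $L:\mathcal H\to\mathbb R^d$ with $\|L\|\le1$ and $\sup_\theta\|G(\theta)-LX(\theta)\|\le\delta$.*

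*Proof.* Let $X_\infty$ be the untruncated feature map, and let $\tau^2=\sum_{p>p_0}b_p$. On $L^2$ of the uniform probability on the sphere, define $\mathcal Gh=\int hG$ and $\mathcal Xh=\int hX_\infty$. Assumption 2.1 gives $\mathcal G^*\mathcal G\preceq\mathcal X^*\mathcal X+\eta$. Hence $L=\mathcal G(\mathcal X^*\mathcal X+\eta)^{-1}\mathcal X^*$ satisfies

$$\|L\|\le1,\qquad\|\mathcal G-L\mathcal X\|=\eta\,\|\mathcal G(\mathcal X^*\mathcal X+\eta)^{-1}\|\le\sqrt\eta .$$

Let $h_\theta$ represent evaluation at $\theta$ on polynomials of degree at most $p_0$. By rotation invariance, $\|h_\theta\|_{L^2}^2$ is the dimension $D\le(k+1)^{p_0}$ of this space.

The map $\theta\mapsto\mathcal Xh_\theta$ is the best $L^2$ approximation of $X_\infty$ by such polynomials. Its error has the same norm at every $\theta$, so $\|X_\infty(\theta)-\mathcal Xh_\theta\|\le\tau$. Expanding the square and using Assumption 2.1 gives

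$$\|G(\theta)-\mathcal Gh_\theta\|^2\le\tau^2+\eta(1+\sqrt D)^2.$$

Since $\eta D\to0$, the triangle inequality yields $\|G(\theta)-LX(\theta)\|\le3\tau+o(1)$. Restrict $L$ to $\mathcal H$. ∎

The next lemma is a localized form of the van Trees argument (Gill & Levit, 1995).

**Lemma 5.2.** *Let $0<q<1$, $\gamma>0$ and $\bar\rho>K(q)$, and suppose $\gamma K'(q)<q/(1-q)$. There are $C,c>0$ and $\bar s<1$ such that the following holds when $\eta\le k^{-C}$.*

*Let $\theta^*$ be uniform and $Y=\sqrt{\gamma k}\,\beta+Z$, with $Z\sim N(0,I_d)$ independent. A randomized procedure reads $T=o(k^2)$ adaptively chosen linear functionals of $Y$. It then names subspaces $F\subset\mathbb R^k$ and $V,W\subset\mathbb R^d$, of dimensions $o(k)$, $o(k)$ and $o(k^2)$. For large $k$, with probability at least $1-e^{-ck}$,*

$$\text{(a) }\|P_F\theta^*\|^2\le q,\qquad\text{(b) }\|P_V\beta\|^2\le\bar\rho,\qquad\text{(c) }\|P_W\beta\|^2\le\bar s .$$

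*This is uniform over procedures that obey given bounds on $T$ and the dimensions.*

*Proof.* Steps 1–3 prove (a) for the observation $Y'=\sqrt{\gamma k}\,X(\theta^*)+Z$ in $\mathcal H$. The failure probability will be $e^{-c_0k}$, with $c_0$ independent of $p_0$. We fix the procedure's random seed and take its queries $w_1,\dots,w_T$ to be orthonormal.

**Step 1: the queries single out few latent directions.** Let $\mathcal W\subset\mathcal H$ have orthonormal basis $(w_i)$, with components $w_i^{(p)}$. Define a $k\times k$ matrix $\Omega(\mathcal W)$ by

$$x^T\Omega(\mathcal W)x=\sum_i\sum_{1\le j\le p\le p_0}\big\|w_i^{(p)}\text{ contracted with }x\text{ in slot }j\big\|^2 .$$

Its trace is at most $p_0\dim\mathcal W$. Suppose $x^T\Omega(\mathcal W) x\le\lambda\|x\|^2$ on $F^\perp$. Then for every unit $\theta$, with $R=\|P_F\theta\|^2$,

$$\|P_{\mathcal W}X(\theta)\|\le\sqrt{K(R)}+p_0^2\sqrt\lambda,\qquad\|P_{\mathcal W}\nabla X(\theta)\|_F\le\sqrt{kK'(R)+p_0^2}+p_0^3\sqrt\lambda. \tag{4}$$

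To see this, put $\mu=P_F\theta$. The first terms on the right bound $\|X(\mu)\|$ and $\|\nabla X(\mu)\|_F$. By telescoping, $X(\theta)-X(\mu)$ is a sum of at most $p_0^2$ product tensors. Each has $P_{F^\perp}\theta$ in one slot and vectors of norm at most one in the others. Its projection onto $\mathcal W$ therefore has norm at most $\sqrt\lambda$.

Likewise, $\partial_jX(\theta)-\partial_jX(\mu)$ is a sum of at most $p_0^3$ such tensors, with the $j$th coordinate vector in a second slot. By Bessel's inequality in that slot, the squared projections of each term sum over $j$ to at most $\lambda$. This proves (4).

Let $\mathcal W_t=\mathrm{span}(w_1,\dots,w_t)$ and $\lambda=\sqrt T=o(k)$. Call $F$ *admissible at time $t$* if it is determined by the first $t$ answers, has dimension $o(k)$, and $x^T\Omega(\mathcal W_t)x\le\lambda\|x\|^2$ on $F^\perp$.

Set $F_0=\{0\}$. Obtain $F_t$ from $F_{t-1}$ by adding orthonormal vectors $x$ with $x^T\Omega(\mathcal W_t)x>\lambda$ for as long as possible. Then $\dim F_T\le p_0\sqrt T$. So $F_t$ is admissible at time $t$, and it is known before the $t$th answer.

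**Step 2: Stein's identity excludes a window of overlaps.** Fix $F$ admissible at time $t$. The posterior density of $\theta^*$ is proportional to $e^{\Lambda}$, where

$$\Lambda(\theta)=-\tfrac12\|P_{\mathcal W_t}(Y'-\sqrt{\gamma k}\,X(\theta))\|^2 .$$

From now on derivatives are taken on the sphere, where $\|\nabla X\|^2\le K'(1)$. Given $\theta^*$, the score

$$S=\nabla\Lambda(\theta^*)=\sqrt{\gamma k}\sum_{i\le t}\langle w_i,Z\rangle\,\nabla X(\theta^*)^Tw_i$$

is a martingale with Gaussian increments. Its predictable covariance $\Gamma$ satisfies $\|\Gamma\|\le\gamma K'(1)k$. By (4), also $\mathrm{tr}\,\Gamma\le\gamma k^2(K'(R)+o(1))$, where $R=\|P_F\theta^*\|^2$.

We use the method of mixtures (de la Peña et al., 2004). Averaging $\mathbb E e^{\langle x,S\rangle-x^T\Gamma x/2}=1$ over $x\sim N(0,\nu I)$ gives

$$\mathbb E\Big[\det(I+\nu\Gamma)^{-1/2}\exp\big(\tfrac\nu2S^T(I+\nu\Gamma)^{-1}S\big)\Big]=1 .$$

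Take $\nu=\delta_0/k$ and apply Markov's inequality. Outside an event of probability $e^{-\delta_0^2k}$, for large $k$,

$$\|S\|^2\le(1+\delta_0\gamma K'(1))\,(\gamma K'(R)+3\delta_0)\,k^2 .$$

Choose $\delta_0>0$ and $\epsilon\in(0,q/6)$ so that the right side is at most $(1-\delta_0)^2k^2R/(1-R)$ for all $R\in[q-3\epsilon,q]$.

On the sphere, $\|\nabla R\|^2=4R(1-R)\le1$ and $\Delta R=2\dim F-2kR$. So for $R\in[q-3\epsilon,q]$, outside the exceptional event,

$$-\Delta R-\langle\nabla R,S\rangle\ge2\delta_0kR-o(k)\ge2c_1k .$$

We take the constant $c_1>0$ small enough that also $6\epsilon c_1<\delta_0^2$. For Lipschitz $\chi$, Stein's identity for the posterior and the vector field $\chi(R)\nabla R$ reads

$$\mathbb E\big[\chi(R)(-\Delta R-\langle\nabla R,S\rangle)\big]=\mathbb E\big[\chi'(R)\|\nabla R\|^2\big].$$

Let $\chi(R)$ be $(e^{c_1k(R-q+3\epsilon)}-1)_+$ times a cutoff that falls linearly from $1$ at $q-\epsilon$ to $0$ at $q$. Then $\chi'\le c_1k(\chi+1)$.

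The exceptional event contributes $o(1)$ by the Cauchy–Schwarz inequality, since $\chi\le e^{3\epsilon c_1k}$ and $\mathbb E\|S\|^2\le Ck^2$. Thus $2c_1k\,\mathbb E\chi\le c_1k(\mathbb E\chi+1)+o(1)$, and so $\mathbb E\chi\le2$. Consequently

$$\mathbb P\big(R\in[q-2\epsilon,q-\epsilon]\big)\le2/(e^{c_1\epsilon k}-1). \tag{5}$$

**Step 3: the window cannot be crossed.** Let $F$ now be the output, and put $F_{T+1}=F_T+F$. Build the chain $F_0\subset\dots\subset F_{T+1}$ by adding one orthonormal vector at a time.

Suppose $\|P_F\theta^*\|^2>q$. Then at some stage a vector $x$, added to a subspace $F'$ between $F_t$ and $F_{t+1}$, moves $R$ across $q-3\epsilon/2$. Choose a unit vector $x'$ orthogonal to $F'$ and $x$ by a fixed rule, and consider

$$F'+\mathrm{span}(x\cos\phi+x'\sin\phi),\qquad 0\le\phi\le\pi .$$

These subspaces are admissible at time $t$, and their value of $R$ is $1$-Lipschitz in $\phi$. At $\phi=0$ it is the value after adding $x$. At some other $\phi$ the new vector is orthogonal to $\theta^*$, and it is the value before adding $x$.

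So some point of a fixed grid of mesh $\epsilon/2$ gives $R\in[q-2\epsilon,q-\epsilon]$. There are polynomially many choices of $t$, of the stage and of the grid point. A union bound in (5) proves (a) for $Y'$.

**Step 4: return to $G$.** Take $L$ from Lemma 5.1. The vector $\sqrt{\gamma k}\,LX(\theta^*)+Z$ can be generated as $LY'$ plus independent noise of covariance $I-LL^T$. So (a) holds for it as well. Given $\theta^*$, the likelihood ratio of $Y$ against this vector has second moment at most $e^{\gamma k\delta^2}$. If $\gamma\delta^2\le c_0/2$, the Cauchy–Schwarz inequality gives (a) for $Y$, with failure probability $e^{-c_0k/4}$.

For (b), note that $\|P_V\beta\|\le\|P_{L^TV}X(\theta^*)\|+\delta$. Let $F$ be spanned by the eigenvectors of $\Omega(L^TV)$ with eigenvalue above $(\dim V/k)^{1/2}$. It has dimension $o(k)$. By (a) and (4), $\|P_V\beta\|\le\sqrt{K(q)}+\delta+o(1)$. This gives (b) for small $\delta$.

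For (c), fix $p\ge2$ with $b_p>0$, take $p_0\ge p$, and set $\bar s=(1-\delta)^2$. Let $W_p$ be the projection of $L^TW$ onto the $p$th summand of $\mathcal H$. If (c) fails, then $X(\theta^*)$ is within $2\sqrt\delta$ of $L^TW$. Hence $\theta^*$ lies in

$$S_W=\{\theta:\mathrm{dist}(\theta^{\otimes p},W_p)\le\delta_1\},\qquad\delta_1=2\sqrt{\delta/b_p}.$$

For $\theta\in S_W$ and a unit vector $w$, we have $|\langle w,\theta\rangle|^p\le\|P_{W_p}w^{\otimes p}\|+\delta_1$. For independent uniform $w,w'$, the Cauchy–Schwarz inequality for the trace gives

$$\mathbb E\|P_{W_p}w^{\otimes p}\|^2\le\big(\dim W_p\cdot\mathbb E\langle w,w'\rangle^{2p}\big)^{1/2}\le\sqrt{3\dim W}/k=o(1).$$

By Sudakov's inequality, for small $\delta$ the set $S_W$ has a $\sqrt{(1-q)/2}$-net with at most $e^{c_0k/8}$ points. If $\theta^*\in S_W$, one of them has squared overlap above $q$ with $\theta^*$. Applying (a) to the line through each net point proves (c). ∎

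**Reduction to Lemma 5.2.** The theorem is trivial if $q_+=1$. Otherwise, by continuity, we can choose $q<q_++\varepsilon$, $\bar\rho<1$ and $\gamma$ such that

$$K(q)<\bar\rho<K(q_+)+\varepsilon,\qquad\gamma>\alpha\Psi(\bar\rho),\qquad\gamma K'(q)<\frac q{1-q}.$$

Let $\bar s$ be given by Lemma 5.2, and write $z=A\beta$.

*A more generous protocol.* Add a last pass with $v=\hat\beta$, and count it in $N$. Orthonormalize the chosen vectors into $v_1,v_2,\dots$ and $u_1,u_2,\dots$, taking an arbitrary new direction when one is redundant. Their spans after $t$ passes are $V_t$ and $U_t$. Let $W$ be the span of all the $v$'s and all columns of the $J$'s chosen so far.

Each pass has a forward step and a backward step. After each step we reveal $AP_V$ and $P_UAP_W$, for the current $V,U,W$. This includes the requested answer. Equivalently, we reveal:

- the matrix $B$ with columns $P_{U_{t-1}^\perp}Av_t$;
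- each row $u_t^TA$ restricted to $W\cap V_t^\perp$.

Define

$$c_t=\langle v_t,\beta\rangle,\qquad\rho_t=\sum_{i\le t}c_i^2,\qquad a_t=\frac{\langle u_t,z-Bc\rangle}{1-\rho_t},\qquad s=\|P_W\beta\|^2,$$

where $c=(c_t)$ and $a=(a_t)$. Note that $\langle u_t,Bc\rangle=\langle u_t,AP_{V_t}\beta\rangle$.

Call a step *safe* if, after its choices are made,

$$\|c\|^2\le\bar\rho,\qquad s\le\bar s,\qquad\|a\|^2\le\gamma k. \tag{6}$$

At the last step we also require $\langle\hat\theta,\theta^*\rangle^2\le q$. If all steps are safe, the conclusions of the theorem hold. It therefore suffices to fix a step and bound the probability of the event $E$ that it is the first unsafe one.

The event $E$ depends only on $(\theta^*,z,y)$, the seed and the answers *before* this step. All likelihoods below refer to those answers, for which (6) holds on $E$.

*The likelihood ratio.* Let $\mathbb Q$ be the law under which $A$ is independent of $(\theta^*,z,y)$, with the same marginals. A likelihood is a product of one-step conditional densities. It therefore has the same expression as if the subspaces had been fixed in advance. Bayes' formula gives

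$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\varphi\big(P_{U^\perp}(z-Bc);1-\|c\|^2\big)\,\varphi\big(P_U(z-AP_W\beta);1-s\big)}{\varphi(z;1)}=\mathcal L_0(c)\prod_t\mathcal L_t .$$

Here the product runs over the rows revealed so far. With $\beta_t=(P_W-P_{V_t})\beta$ and $\zeta_t=\langle u_t,z-Bc\rangle$, the factors are

$$\mathcal L_0(c)=\frac{\varphi\big(P_{U^\perp}(z-Bc);1-\|c\|^2\big)\prod_t\varphi(\zeta_t;1-\rho_t)}{\varphi(z;1)},\qquad\mathcal L_t=\frac{\varphi(\zeta_t-u_t^TA\beta_t;1-s)}{\varphi(\zeta_t;1-\rho_t)} .$$

We may assume $\|z\|^2\le2m$, at an exponentially small cost. Then $d\mathbb P/d\mathbb Q\le e^{Ck}$ on $E$. Under $\mathbb Q$, each $x^TBx'$ with fixed unit vectors $x,x'$ is a Gaussian martingale of variance at most one. A net argument gives $\mathbb Q(\|B\|>C'\sqrt k)\le e^{-(C+1)k}$ for large $C'$. So we may also assume $\|B\|\le C'\sqrt k$.

*Decoupling.* Regard $\mathcal L_0$ and $a$ as functions of $c$ on the ball $\|c\|^2\le\bar\rho$. Then $\log\mathcal L_0$ is $Ck$-Lipschitz and $a$ is $C\sqrt k$-Lipschitz. Replace $c$ by the nearest point $\hat c$ of an $(N/k)$-net of this ball. This changes $\log\mathcal L_0$ by $o(k)$ and $a$ by $o(\sqrt k)$.

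For each revealed row, round $a_t$ toward zero to an integer $\hat a_t$. Use the inequality $-x^2/(2(1-s))\le-\hat a_tx+(1-s)\hat a_t^2/2$, together with $\|\beta_t\|^2=s-\rho_t$ and $\zeta_t=(1-\rho_t)a_t$. This gives

$$\mathcal L_t\le\frac{e^{(a_t-\hat a_t)^2/2}}{\sqrt{1-\bar s}}\exp\Big(\hat a_t\,u_t^TA\beta_t-\tfrac12\hat a_t^2\|\beta_t\|^2\Big). \tag{7}$$

By a volume bound, there are at most $(Ck/N)^{2N}=e^{o(k)}$ pairs $(\hat c,\hat a)$. Pad these vectors with zeros to length $N$.

For each fixed pair, define a law $\mathbb P_{\hat c,\hat a}$ as follows.

- Let $\mathbf g_0,\dots,\mathbf g_{N+1}$ be independent $N(0,I_m)$ vectors, and let $\hat c_{N+1}=(\bar\rho-\|\hat c\|^2)^{1/2}$. Put $\omega=\sum_{t=1}^{N+1}\hat c_t\mathbf g_t$ and $z=\omega+\sqrt{1-\bar\rho}\,\mathbf g_0$. Generate $y$ from $z$. The columns of $B$ are $P_{U_{t-1}^\perp}\mathbf g_t$.
- Independently, draw $\theta^*$ and $Y_t=\hat a_t\beta+Z_t$, with independent $Z_t\sim N(0,I_d)$. The revealed part of row $t$ is read from $Y_t$.

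The density of this law against $\mathbb Q$ is $\mathcal L_0(\hat c)$ times the product of the last factors in (7). Therefore

$$\mathbb P(E)\le e^{-ck}+e^{o(k)}\max_{\hat c,\hat a}\mathbb P_{\hat c,\hat a}(E'). \tag{8}$$

Here $E'$ is the event that, at the step in question, one of the conditions on $\|P_V\beta\|$, $s$ or $\hat\theta$ fails, or $\|a(\hat c)\|\ge\sqrt{\gamma k}-o(\sqrt k)$.

*The latent side.* Since $\|\hat a\|^2\le\gamma k$, all the $Y_t$ can be generated from one vector $Y=\sqrt{\gamma k}\,\beta+Z$. Take $\hat a_tY/\sqrt{\gamma k}$ and add independent noise with covariance $I-\hat a\hat a^T/(\gamma k)$ across $t$. The protocol reads $Y$ only on $W$, and $\dim W\le N(k+1)=o(k^2)$. By Lemma 5.2, the first three alternatives in $E'$ have exponentially small probability.

*The sample side.* Let

$$\mathbf r_t=\frac{z-\sum_{1\le i\le t}\hat c_i\mathbf g_i}{1-\sum_{i\le t}\hat c_i^2},\qquad\mathbf r=\mathbf r_{N+1}.$$

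Then $a_t(\hat c)=\langle u_t,\mathbf r\rangle-\langle u_t,\mathbf r-\mathbf r_t\rangle$. Fix $\delta>0$.

For a fixed unit vector $x$, Proposition 2.2(i) and the orthonormality of the $u_t$ show that $\sum_tx_t\langle u_t,\mathbf r-\mathbf r_t\rangle$ is a Gaussian martingale of variance at most $1/(1-\bar\rho)$. A net of size $5^N$ then gives $\|a(\hat c)\|\le\|P_U\mathbf r\|+\delta\sqrt m$, except with exponentially small probability.

Now condition on $y$, on $\mathbf g_1,\dots,\mathbf g_{N+1}$, and on the latent variables and the seed. This fixes $U$. The entries of $\mathbf r$ remain independent, with means $g_{\bar\rho}(y_i,\omega_i)$. Split $\mathbf r$ into three vectors: this mean, the centered part from entries of size at most $M$, and the centered remainder.

The first and third vectors have i.i.d. subgaussian entries unconditionally. For large $M$, Bernstein's inequality bounds their norms by $\sqrt{m\Psi(\bar\rho)}+\delta\sqrt m$ and $\delta\sqrt m$. Hoeffding's inequality and a net of $U$ bound the projection of the second by $\delta\sqrt m$. Hence

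$$\|a(\hat c)\|\le\sqrt{m\Psi(\bar\rho)}+4\delta\sqrt m$$

with probability at least $1-e^{-ck}$. As $\gamma>\alpha\Psi(\bar\rho)$, a small $\delta$ excludes the last alternative in $E'$.

These bounds are uniform in $(\hat c,\hat a)$. Summing (8) over the $2N$ steps proves the theorem. ∎

### 5.2. Proof of Theorem 3.2

The method moves through the latent ball by orthogonal increments, as in Subag (2021). It learns the link by score matching (Hyvärinen, 2005). The analysis uses Gaussian conditioning (Bolthausen, 2014).

Let $F\subset\mathbb R^k$ have bounded dimension, and put $k'=k-\dim F$. Let $\mu\in F$, with $\nu=(1-\|\mu\|^2)^{1/2}$ bounded away from zero. For $w$ uniform on the unit sphere of $F^\perp$, define a smoothed output and Jacobian:

$$x=\mathbb E\,G(\mu+\nu w),\qquad J=\frac{k'}\nu\,\mathbb E\big[G(\mu+\nu w)\,w^T\big]. \tag{9}$$

Averages of $k^3$ draws approximate both to $o(1)$ in Frobenius norm, in probability.

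**Lemma 5.3.** *Let $(x',J')$ belong to another such pair $(F',\mu')$, with $F'\subset F$. Uniformly over unit $\theta$, and up to $o(1)$ in norm,*

$$\langle x,G(\theta)\rangle=K(\langle\mu,\theta\rangle),\qquad J^TG(\theta)=K'(\langle\mu,\theta\rangle)P_{F^\perp}\theta,$$

$$\langle x,x'\rangle=K(\langle\mu,\mu'\rangle),\qquad J^Tx'=0,\qquad J^TJ'=K'(\langle\mu,\mu'\rangle)P_{F^\perp}.$$

*Proof.* Replacing inner products of outputs by $K$ costs $O(k^2\eta)=o(1)$. The two scalar identities follow because any fixed coordinate $w_1$ of $w$ tends to zero in probability.

Stein's identity on the sphere is $\mathbb E[w_1h(w_1)]=\mathbb E[(1-w_1^2)h'(w_1)]/(k'-1)$. It gives $J^TG(\theta)=\lambda(\theta)P_{F^\perp}\theta$, where

$$\lambda(\theta)=\tfrac{k'}{k'-1}\,\mathbb E\big[(1-w_1^2)K'(\langle\mu,\theta\rangle+\nu\|P_{F^\perp}\theta\|w_1)\big]=K'(\langle\mu,\theta\rangle)+o(1).$$

The function $\lambda$ depends only on $P_F\theta$. Substitute $\theta=\mu'+\nu'w'$ and use rotation invariance in $F^\perp$. This gives $J^Tx'=0$ and

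$$J^TJ'=\tfrac{k-\dim F'}{k'}\,\mathbb E\big[\lambda(\theta)\|P_{F^\perp}w'\|^2\big]P_{F^\perp}.$$

The last identity of the lemma follows. ∎

**The recursion.** Set $q_0=\rho_0=\psi_0=\gamma_0=0$. For $t\ge1$, put

$$\rho_t=K(q_{t-1}),\qquad\psi_t=\Psi(\rho_t),\qquad\kappa_t=K'(q_{t-1}),\qquad\gamma_t=\alpha\psi_t\kappa_t,\qquad q_t=\frac{\gamma_t}{1+\gamma_t}.$$

By our assumptions and Proposition 2.2(iii), all five sequences are positive and strictly increasing for $t\ge1$. The sequence $q_t$ tends to the smallest fixed point of the recursion, or to $1$ if there is none. Thus $q_t\to q_-$. Fix a large number $t_0$ of rounds.

**The method.** Enumerate as $e_1,e_2,\dots$ the functions $\cos(ay+b\omega)$ and $\sin(ay+b\omega)$ with rational $a,b$. Their span is dense in $L^2$ of any probability measure on $\mathbb R^2$. The remaining tuning constants are integers $M_1,\dots,M_{t_0}$ and a number $\delta>0$.

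All vectors, matrices and subspaces with index $0$ are zero. Round $t$ has four steps.

1. Compute $(x_t,J_t)$ from (9) at $(F_{t-1},\mu_{t-1})$, and put $\tilde J_t=(J_t-J_{t-1})P_{F_{t-1}^\perp}$. Let $v_t$ be the unit vector along $P_{V_{t-1}^\perp}x_t$, and let $V_t=V_{t-1}+\mathbb Rv_t$.

2. Update the vector of predicted indices:
$$\boldsymbol\omega_t=\boldsymbol\omega_{t-1}+\sqrt{\rho_t-\rho_{t-1}}\;P_{U_{t-1}^\perp}Av_t+(\rho_t-\rho_{t-1})\hat{\mathbf r}_{t-1}.$$

3. Among functions $h=\sum_{j\le M_t}\lambda_je_j$, minimize $\|\lambda\|^2/M_t$ plus the average of $h^2-2h\omega/\rho_t+2\partial_\omega h$ over the pairs $(y_i,\boldsymbol\omega_{t,i})$. Let $\hat{\mathbf r}_t$ be the vector of fitted values. Let $u_t$ be the unit vector along $P_{U_{t-1}^\perp}\hat{\mathbf r}_t$. Put $U_t=U_{t-1}+\mathbb Ru_t$ and $\hat a_t=\langle u_t,\hat{\mathbf r}_t\rangle$.

4. Draw $Z_t'\sim N(0,I_d)$, and write $Y_t=P_{V_t^\perp}(A^Tu_t+\delta Z'_t)$. Using $t$ backward products, compute
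$$\mathbf h_t=\frac1k\Big(\hat a_tJ_t^TY_t+\sum_{s<t}\hat a_s\tilde J_t^TY_s\Big).$$
Set $\mu_t=\mu_{t-1}+(1-q_t)\mathbf h_t$ and $F_t=F_{t-1}+\mathbb R\mathbf h_t$.

The outputs are $\hat\theta=\mu_{t_0}/\|\mu_{t_0}\|$ and $\hat\beta=x_{t_0+1}$. If a step is undefined, the method stops with an arbitrary output.

The method runs the scalar recursion with $\|\hat{\mathbf r}_t\|^2/m$ in place of $\psi_t$, and $m/k$ in place of $\alpha$. The induction below shows that this substitution is accurate, so we keep the same letters.

**Conditioning.** Put $c_t=\langle v_t,\beta\rangle$ and $\tilde\rho_t=\|P_{V_t}\beta\|^2$. Also put $\mathbf r_t=(z-AP_{V_t}\beta)/(1-\tilde\rho_t)$ and $a_t=\langle u_t,\mathbf r_t\rangle$. Condition on $A\beta=z$ and on all earlier columns $Av_s$ and rows $A^Tu_s$. Then

$$P_{U_{t-1}^\perp}Av_t=P_{U_{t-1}^\perp}\Big(c_t\mathbf r_{t-1}+\sqrt{\tfrac{1-\tilde\rho_t}{1-\tilde\rho_{t-1}}}\;\mathbf g_t\Big), \tag{10}$$

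with a fresh $\mathbf g_t\sim N(0,I_m)$.

Similarly, $Y_t$ is conditionally Gaussian on $V_t^\perp$ with mean $a_tP_{V_t^\perp}\beta$. Its variance is $\delta^2$ along $P_{V_t^\perp}\beta$ and $1+\delta^2$ in the orthogonal directions. Its density is therefore at most $\sqrt{1+\delta^2}/\delta$ times that of

$$P_{V_t^\perp}\big(a_t\beta+\sqrt{1+\delta^2}\,Z_t\big),\qquad Z_t\sim N(0,I_d)\text{ fresh}. \tag{11}$$

A constant factor does not affect probabilities that tend to zero. So we may assume that the $Y_t$ are given by (11).

Define ideal indices by $\boldsymbol\omega_0^\circ=0$, $\mathbf r_t^\circ=(z-\boldsymbol\omega_t^\circ)/(1-\rho_t)$ and

$$\boldsymbol\omega_t^\circ=\boldsymbol\omega_{t-1}^\circ+(\rho_t-\rho_{t-1})\mathbf r_{t-1}^\circ+\sqrt{\tfrac{(\rho_t-\rho_{t-1})(1-\rho_t)}{1-\rho_{t-1}}}\;\mathbf g_t .$$

This is the Brownian bridge recursion. Its coordinates, together with $z$ and $y$, are independent copies of the variables of Section 2.2 at the times $\rho_t$.

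**Induction.** Write $\approx$ for an error that can be made arbitrarily small with probability tending to one. This is done by choosing $M_{t_0},\dots,M_1$ large, in that order, and then $\delta$ small. Errors in $\mathbb R^m$, and in $a_t$ and $\hat a_t$, are divided by $\sqrt m$. We prove that

$$\boldsymbol\omega_t\approx\boldsymbol\omega_t^\circ,\qquad\hat{\mathbf r}_t\approx g_{\rho_t}(y,\boldsymbol\omega_t^\circ),\qquad\langle\mu_s,\mu_t\rangle\approx\langle\mu_s,\theta^*\rangle\approx q_s\quad(s\le t). \tag{12}$$

The second relation, the martingale property and the law of large numbers give

$$\langle\hat{\mathbf r}_s,\hat{\mathbf r}_t\rangle/m\approx\langle\hat{\mathbf r}_s,\mathbf r_t^\circ\rangle/m\approx\psi_s\qquad(s\le t).$$

Since $\psi_t$ and $q_t$ increase strictly, the limiting Gram matrices are nonsingular. So the second and third relations in (12), up to time $t$, imply respectively

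$$P_{U_t}\mathbf r_t^\circ\approx\hat{\mathbf r}_t,\qquad P_{F_t}\theta^*\approx\mu_t. \tag{13}$$

Assume (12) before round $t$. Lemma 5.3 gives $\langle x_s,x_t\rangle\approx\langle x_s,\beta\rangle\approx\rho_s$ for $s\le t$. Hence $c_t\approx\sqrt{\rho_t-\rho_{t-1}}$.

By step 2, for $j\in\{t-1,t\}$ the vectors $AP_{V_j}\beta$ and $\boldsymbol\omega_j$ have approximately the same projection onto $U_{t-1}^\perp$. Taking $j=t-1$ and using (13),

$$P_{U_{t-1}^\perp}\mathbf r_{t-1}\approx\mathbf r_{t-1}^\circ-\hat{\mathbf r}_{t-1}.$$

Also $P_{U_{t-1}}\mathbf g_t\approx0$. Substituting (10) into step 2 gives $\boldsymbol\omega_t\approx\boldsymbol\omega_t^\circ$.

For fixed $M_t$, the functions $e_j$ and their $\omega$-derivatives are bounded and Lipschitz. By (3), the coefficients of the objective in step 3 therefore approximate those of

$$\mathbb E(h-g_{\rho_t})^2-\psi_t+\|\lambda\|^2/M_t .$$

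This is strongly convex in $\lambda$, and its minimizer $h$ tends to $g_{\rho_t}$ in $L^2$ as $M_t\to\infty$. The second relation in (12) follows. The case $j=t$ above then gives $a_t\approx\hat a_t\approx\sqrt{m(\psi_t-\psi_{t-1})}$.

It remains to analyze $\mathbf h_t$. Let $P=P_{F_{t-1}^\perp}$ and $\kappa_0=0$. By Lemma 5.3, applying the projections $P_{V_s^\perp}$ in (11) changes $J_t$ and $\tilde J_t$ negligibly in operator norm. The same lemma gives

$$J_t^T\beta\approx\kappa_tP\theta^*,\qquad J_t^TJ_t\approx\kappa_tP,\qquad \tilde J_t^TJ_s\approx0\quad(s<t),$$

$$\tilde J_t^T\beta\approx(\kappa_t-\kappa_{t-1})P\theta^*,\qquad\tilde J_t^T\tilde J_t\approx(\kappa_t-\kappa_{t-1})P .$$

For $s<t$, the noise $Z_s$ has so far been read only through the blocks $J_s,\tilde J_{s+1},\dots,\tilde J_{t-1}$, projected onto $V_s^\perp$. These blocks are nearly orthogonal. Each is close to a positive multiple of an isometry on its domain $F^\perp$.

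The projection of $\tilde J_t$ onto their joint range thus has negligible norm. The projection of $Z_s$ onto that range has norm $O(\sqrt k)$, because it consists of $O(k)$ successively revealed standard normal coordinates. As $\hat a_s=O(\sqrt k)$, the noise already seen contributes negligibly to $\mathbf h_t$.

The rest of the noise is conditionally Gaussian. Since

$$\alpha(\psi_t-\psi_{t-1})\kappa_t+\alpha\psi_{t-1}(\kappa_t-\kappa_{t-1})=\gamma_t-\gamma_{t-1},$$

we obtain

$$\mathbf h_t\approx(\gamma_t-\gamma_{t-1})P\theta^*+\sqrt{(\gamma_t-\gamma_{t-1})/k}\;P\mathbf g,$$

with a fresh $\mathbf g\sim N(0,I_k)$.

By (13), $\|P\theta^*\|^2\approx1-q_{t-1}$. Using $1-q_t=1/(1+\gamma_t)$, we find

$$\langle\mu_t-\mu_{t-1},\theta^*\rangle\approx\|\mu_t-\mu_{t-1}\|^2\approx q_t-q_{t-1}.$$

The increment is orthogonal to $F_{t-1}$, so (12) holds at time $t$.

Finally, (12) and Lemma 5.3 give $\langle\hat\theta,\theta^*\rangle^2\approx q_{t_0}$ and $\|\hat\beta-\beta\|^2\approx1-K(q_{t_0})$. ∎

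### 5.3. Proof of Theorem 4.1

For $y=z$ we have $\Psi(\rho)=1/(1-\rho)$, so $\alpha_n=\sup H$. The threshold statements in both parts now follow from Proposition 2.1 and Theorems 3.1 and 3.2.

The range of a ReLU network lies in finitely many subspaces of dimension at most $k$. If $m\ge k+1$, then $A$ is almost surely injective on the span of $\beta$ and any one of them. So $\beta$ is determined by $A$ and $y$.

It remains to estimate $H$. The ReLU kernel (Cho & Saul, 2009) satisfies

$$\kappa(\cos\phi)=\cos\phi+\frac{\sin\phi-\phi\cos\phi}\pi,\qquad\kappa'(\cos\phi)=1-\frac\phi\pi .$$

Let $q=\cos\phi_0$ with $0<\phi_0\le\pi/2$, and define $\cos\phi_{j+1}=\kappa(\cos\phi_j)$. Then $\phi_{j+1}<\phi_j$ and $\phi_{j+1}=\phi_j(1-\phi_j/(3\pi)+O(\phi_j^2))$. By compactness, $1/\phi_{j+1}-1/\phi_j\asymp1$. Hence $\phi_n\asymp\phi_0/(1+n\phi_0)$ and $\sum_j\phi_j^2\le C$.

Also $\kappa'(\cos\phi_j)=(\phi_{j+1}/\phi_j)^3e^{O(\phi_j^2)}$. Multiplying over $j$ gives

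$$1-K(q)\asymp\frac{\phi_0^2}{(1+n\phi_0)^2},\qquad K'(q)\asymp\frac1{(1+n\phi_0)^3}. \tag{14}$$

For $y=z$ this yields $H(q)\asymp q(1+n\phi_0)$, so $\alpha_n\asymp n$. For fixed $n$ and small $\phi_0$, the same expansions give $H(q)=1+n\phi_0/(3\pi)+O_n(\phi_0^2)$. So $\alpha_n>1$.

For $q\le1/2$, (14) gives $H(q)\asymp qn^3/\Psi(\rho)$, where $\rho=K(q)\ge1/\pi$ and $1-\rho\asymp n^{-2}$. For $y=z$ we get $\Psi(\rho)\asymp n^2$. For $y=z+\xi$ we get $\Psi(\rho)=1/(2-\rho)\asymp1$. For the sign link, with $\Phi$ the normal distribution function and $t\sim N(0,\rho/(1-\rho))$,

$$\Psi(\rho)=\frac1{1-\rho}\,\mathbb E\frac{\Phi'(t)^2}{\Phi(t)(1-\Phi(t))}\asymp(1-\rho)^{-1/2}\asymp n,$$

because the integrand is positive and integrable on the line. This proves (b). ∎

### 5.4. Proof of Theorem 4.2

We give the method $z=A\beta$ as well as $y$. One pass can be simulated by $k+1$ products $Av$. So we may assume that the method makes at most $T=k^{\ell+2}$ products, with orthonormal $v_t$, and that their span contains $\hat\beta$. We also let $v_1$ be the direction of $\mathbb EG(\theta)$. Then $\langle v_1,\beta\rangle=\sqrt{K(0)}+o(1)$ uniformly in $\theta^*$.

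Put $j_0=2\ell+4$ and

$$\bar\rho=K(0)+2\cdot16^{j_0}\big(K(1/4)-K(0)\big).$$

By (14), $\bar\rho-K(0)\le C_\ell(1-K(0))/n$. For large $n$ this is at most $(1-K(0))/2$.

*A fixed subspace captures little.* Let $V$ be fixed, with $\dim V\le T$. Take $L$ from Lemma 5.1, and let $V^{(p)}$ be the projection of $L^TV$ onto the $p$th summand of $\mathcal H$. Then

$$\|P_{L^TV}X(\theta)\|^2\le\sum_{p\le p_0}b_p\|P_{V^{(p)}}\theta^{\otimes p}\|^2 .$$

Insert a uniform vector $w$ into $j>j_0$ of the input slots of $P_{V^{(p)}}$. The resulting linear map has expected squared Frobenius norm at most

$$T\big(\mathbb E\langle w,w'\rangle^{2j}\big)^{1/2}=O(Tk^{-j/2})=o(1).$$

So on a set of $w$ of measure at least $1/2$, all these maps have norm $o(1)$. By Lévy's inequality, all $\theta$ outside a set of measure $2e^{-ck}$ can be written as $w+x$, with $w$ in this set and $\|x\|\le1/4$. Here $c$ is absolute.

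Expanding $(w+x)^{\otimes p}$ gives

$$\|P_{V^{(p)}}\theta^{\otimes p}\|\le\sum_{j\le j_0}\binom pj4^{j-p}+o(1)\le4^{j_0}2^{-p}+o(1).$$

With $\delta$ small in Lemma 5.1, we conclude that

$$\mathbb P_\theta\big(\|P_VG(\theta)\|^2>\bar\rho\big)\le2e^{-ck}. \tag{15}$$

*Adaptivity gains little.* Let $\mathbb P_0$ be the law under which $\theta^*$ is independent of the data and $z=\sqrt{K(0)}\,Av_1+\sqrt{1-K(0)}\,\mathbf g$, with $\mathbf g$ an independent standard normal vector. Write $\rho_t=\|P_{V_t}\beta\|^2$. After $t\ge1$ products, on $\{\rho_t\le\bar\rho\}$,

$$\frac{d\mathbb P}{d\mathbb P_0}=\frac{\varphi(z-AP_{V_t}\beta;\,1-\rho_t)}{\varphi(z-\sqrt{K(0)}\,Av_1;\,1-K(0))}.$$

Under $\mathbb P$, the squared norm of the argument in the denominator is $m(1-K(0))+o(m)$ in probability. By Proposition 2.2(i), the vectors $(z-AP_{V_t}\beta)/(1-\rho_t)$ form a Brownian motion in $\mathbb R^m$, sampled at the predictable times $1/(1-\rho_t)$. By Doob's inequality, $\|z-AP_{V_t}\beta\|^2=m(1-\rho_t)+o(m)$ simultaneously for all $t$ with $\rho_t\le\bar\rho$.

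So with probability tending to one, at all such times,

$$\frac{d\mathbb P}{d\mathbb P_0}\le\Big(\frac{1-K(0)}{1-\bar\rho}\Big)^{m/2}e^{o(k)}\le e^{C_\ell m/n+o(k)} .$$

Under $\mathbb P_0$, each $V_{t+1}$ is independent of $\theta^*$, and so is $\hat\theta$. Apply (15) at the first $t$ with $\rho_{t+1}>\bar\rho$. If there is no such $t$, use the bound $2e^{-ck}$ on the measure of $\{\theta:\langle\hat\theta,\theta\rangle^2\ge1/2\}$.

The probability that either event occurs is at most $o(1)+2(T+1)e^{C_\ell m/n-ck+o(k)}$. This tends to zero when $\alpha\le c_\ell n$ with $c_\ell$ small. When neither occurs, $\langle\hat\theta,\theta^*\rangle^2<1/2$ and $\|\hat\beta-\beta\|^2\ge1-\bar\rho\ge(1-K(0))/2$. ∎

### 5.5. Proofs of Propositions 2.1 and 2.2

*Proposition 2.1.* The Hermite expansion of $\sigma$ shows that $\kappa$ has nonnegative coefficients and is not affine. It also gives $\kappa(1)=1$ and $\kappa'(1)=\mathbb E\sigma'(g)^2<\infty$. Hence $K=\kappa^{\circ n}$ has the required properties.

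Fix two inputs. Given the previous layer, the Gram matrix of their images is an average of $d$ independent subexponential matrices. While norms stay bounded, it is within $d^{-1/4}$ of its mean, except with probability $Ce^{-c\sqrt d}$. This mean is a $1/2$-Hölder function of the previous Gram matrix on bounded sets, because $\sigma$ is Lipschitz and the matrix square root is $1/2$-Hölder. After $n$ layers the error is at most $Cd^{-c}$.

Take a union bound over pairs from a $1/d$-net, which has at most $(3d)^k$ points. With probability tending to one, $\|\mathbf W_j\|\le3\sqrt d$ for all $j$. Then $h_n$ is $C$-Lipschitz, and the bound extends to all pairs. Normalizing $h_n$ changes only the constant. ∎

*Proposition 2.2.* The claims about increments in (i) are covariance computations. They imply the martingale property, since $g_\rho=\mathbb E[r_\rho\mid y,(\omega_t)_{t\le\rho}]$.

For (ii), note that $\omega_\rho-\rho z$ is $N(0,\rho(1-\rho))$ and independent of $(z,y)$. Dividing it by its variance gives $\omega_\rho/\rho-r_\rho$. So (3) is Stein's identity for this variable.

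For (iii), Bayes' formula shows that $\mathbb E[z\mid y,\omega_\rho]$ is almost surely continuous in $\rho\in(0,1)$. It is bounded in $L^4$, so $\Psi$ is continuous.

Suppose $\Psi(\rho)=0$. For bounded $h$, the derivative of $\mathbb E[h(y)\mid\omega_\rho]$ in $\omega_\rho$ is $\mathbb E[h(y)r_\rho\mid\omega_\rho]=0$. Gaussian convolution is injective, so $\mathbb E[h(y)\mid z]$ is constant. The link is then not informative.

Finally, suppose $\Psi(\rho)=\Psi(\rho')$ with $0<\rho<\rho'<1$. Then $g_\rho=g_{\rho'}$ almost surely. Given $y$, the pair $(\omega_\rho,\omega_{\rho'})$ has a positive density, so both equal a function $g(y)$. We have $\mathbb E[g(y)\mid\omega_\rho]=\mathbb E[r_\rho\mid\omega_\rho]=0$. Therefore

$$\Psi(\rho)=\mathbb E[g\,r_\rho]=\mathbb E[g\,z]=\mathbb E[g\,\omega_\rho]/\rho=0,$$

and again the link is not informative. ∎

## 6. Conclusions

For wide random ReLU generators and Gaussian measurements, we determined the best error attainable with $o(k)$ forward and backward passes. The formula holds for every informative link and all but countably many sampling ratios. Ignorance of the link and heavy tails in the response cost nothing in this limit. Depth does have a cost, of order $n$ in the noiseless case, and this order persists for large $n$ under any fixed polynomial number of passes. The exact constant for larger pass budgets remains open, as do the cases of proportional widths and non-Gaussian measurements.
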